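# A Lower Bound for the Order of Strong Uniqueness in Nonlinear Approximation

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $K$ be a nonempty closed subset of a real or complex Banach space $X$, and write $d(f)$ for the distance from $f$ to $K$. A best approximation $\pi\in K$ to $f$ is *strongly unique* (a SUBA) if, for some $r>0$,

$$\|f-g\|\ge\|f-\pi\|+r\|\pi-g\|\qquad(g\in K).$$

The set $K$ is *strongly Chebyshev* if every $f\in X$ has a SUBA. Wulbert [12] showed that a smooth space has no nontrivial strongly Chebyshev subspace. Mah [8] turned to arbitrary sets. He called $K$ *strongly Kolmogorov* when every SUBA from $K$ satisfies the strong form of Kolmogorov's criterion, and proved that in a smooth space a set with both properties is convex [8, Theorem 2.6]. He also observed that a convex set in the Euclidean plane can supply a SUBA, and found a nonconvex strongly Kolmogorov set in the real plane with the maximum norm. One may ask how much strong uniqueness can be gained by leaving the linear setting.

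A natural test is complex uniform approximation. The theorems above do not reach it, since $C(Q)$ is not smooth once $Q$ has two points. Newman and Shapiro [9] proved that real Haar subspaces are strongly Chebyshev, and that complex Haar subspaces satisfy a weaker, quadratic inequality. The failure of strong uniqueness in the complex case was studied by Gutknecht [5] and Blatt [1]; see [7, Section 10] for a survey and [6] for recent work on subspaces. The negative results known to us all concern families with some structure, such as subspaces or rational functions. We give a lower bound for arbitrary closed sets, measured as follows.

**Definition 1.1.** Let $p\ge1$ and $f\notin K$. Denote by $\gamma_p(f)$ the supremum of those $c\ge0$ for which there are a best approximation $\pi$ and a $\delta>0$ such that

$$\|f-g\|^p\ge\|f-\pi\|^p+c\|\pi-g\|^p\tag{1.1}$$

for all $g\in K$ with $\|f-g\|\le d(f)+\delta$. Put $\gamma_p(f)=0$ if $f$ has no best approximation. When $\gamma_p(f)>0$, the best approximation is *strongly unique of order $p$*.

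**Theorem 1.2.** *Let $Q$ be a compact Hausdorff space, $K$ a closed subset of the complex space $C(Q)$, and $k_0$ a boundary point of $K$ that is not isolated in $K$. Then*

$$\liminf_{f\to k_0,\ f\notin K}\gamma_2(f)\le1.$$

*In particular, every neighbourhood of $k_0$ contains a function that has no strongly unique best approximation of any order $p<2$. For every $Q$, equality holds when $K$ is the line of real constants.*

Thus no nonlinear family improves on the exponent of Newman and Shapiro, and none improves even on the constant in Pythagoras' theorem. No convexity, compactness, dimension or parametrization of $K$ is assumed.

In Section 2 we prove this for functions with values in a Banach space $E$. If $E$ is smooth and has real dimension at least two, then $C(Q,E)$ has no strongly Chebyshev sets except points and the whole space. If $E$ is moreover uniformly smooth of power type $p$, the lower bound for the order is $p$. The proof first finds a best approximation that is determined by finitely many points of $Q$. It then shows that excessive strong uniqueness would let us rotate the error at those points without changing the best approximation.

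In Section 3 we obtain the lower bound $2$ for the order in the disc algebra and for complex matrix-valued functions.

## 2. Sets of Vector-Valued Functions

Let $E$ be a real Banach space with norm $|\cdot|$; complex spaces are regarded as real ones. Let $X$ be a closed subspace of $C(Q,E)$, let $K\subset X$ be closed, and let $k_0$ be a boundary point of $K$ in $X$ that is not isolated in $K$. Open balls in $X$ are written $B(z,R)$. We call $e_f(g)=\|f-g\|-d(f)$ the *excess* of $g$. If $\pi$ is a best approximation to $f\notin K$, then

$$\gamma_p(f)=p\,d(f)^{p-1}\lim_{\delta\to0^+}\ \inf\left\{\frac{e_f(g)}{\|g-\pi\|^p}:g\in K\setminus\{\pi\},\ e_f(g)\le\delta\right\},\tag{2.1}$$

with $\inf\emptyset=\infty$. If $\gamma_p(f)>0$, then every minimizing sequence converges to $\pi$, and $\gamma_{p'}(f)=\infty$ for $p'>p$. If $f$ has a SUBA, then $\gamma_1(f)>0$.

We shall refute the following hypothesis on a ball $\Omega=B(k_0,R)$.

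$(H_p)$ *Every $f\in\Omega\setminus K$ satisfies $\gamma_1(f)>0$ if $p=1$, and $\gamma_p(f)=\infty$ if $p>1$.*

**Proposition 2.1.** *Assume $(H_p)$.*

(1) *Every $f\in\Omega$ has a unique best approximation $Pf$, the map $P$ is continuous on $\Omega$, and no point of $K\cap\Omega$ is isolated in $K$.*

(2) *There are an open ball $U\subset B(k_0,R/3)\setminus K$ and an integer $n$ such that every $f\in U$ has this property: if $0<\varepsilon\le1/n$ and $g,g'\in K$ have excess less than $\varepsilon$, then $\|g-g'\|^p\le n\varepsilon$.*

*Proof.* Minimizing sequences for $f$ converge to $Pf$, and $e_f(Pf')\le2\|f-f'\|$. Hence $P$ is continuous. If $\pi\in K\cap\Omega$ were isolated, $P^{-1}(\pi)$ would be nonempty, open and closed in $\Omega$. Then $k_0=Pk_0=\pi$, a contradiction.

For each $n$, the functions with the property in (2) form a relatively closed subset of the nonempty open set $B(k_0,R/3)\setminus K$. These subsets cover that set, so Baire's theorem applies. ∎

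Call $X$ *admissible* if, for every $f\in X$, finite $S\subset Q$, open $W\supset S$ and $\varepsilon>0$, there is a continuous $b:Q\to[0,1]$ with $b=1$ on $S$, $b=0$ off $W$, and $\operatorname{dist}(bf,X)<\varepsilon$. By Urysohn's lemma, $C(Q,E)$ is admissible.

**Lemma 2.2.** *Assume that $X$ is admissible and $(H_p)$ holds. There are $\pi\in K$, a nonempty finite set $S\subset Q$, unit vectors $u_q\in E$ $(q\in S)$ and $\rho>0$ such that $\overline B(\pi,\rho)\subset\Omega$ and*

$$P(\pi+x)=\pi\quad\text{whenever } x\in X,\ \|x\|=\rho,\ \text{and } x(q)=\rho u_q\ (q\in S).$$

*Proof.* Let $f_0$ be the centre of $U$. After a translation and a dilation, which affect only the value of $n$, we have $Pf_0=0$ and $\|f_0\|=1$. Choose $0<\delta<1$ so that $B(f_0,2\delta)\subset U$ and

$$g\in K,\quad\|f_0-g\|\le1+2\delta\quad\Longrightarrow\quad\|g\|\le\tfrac14.\tag{2.2}$$

For continuous $b:Q\to[0,1]$, put $f_b=(1+\delta b)f_0$. For $t\ge0$ and $a,w\in E$ we have $|(1+t)a-w|\ge(1+t)|a-w|-t|w|$. Applying this at a point where $|f_0-g|$ is largest gives

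$$\|f_b-g\|\ge\|f_0-g\|+\tfrac\delta2\min b\qquad(g\in K,\ \|g\|\le\tfrac14).\tag{2.3}$$

For a nonempty finite $S\subset Q$, define

$$N_S(g)=\max\Big\{\|f_0-g\|,\ \max_{q\in S}|f_1(q)-g(q)|\Big\},\qquad m_S=\inf_{g\in K}N_S(g),$$

where $f_1=(1+\delta)f_0$. Then $1\le m_S\le1+\delta$. If $b=1$ on $S$, then $\operatorname{dist}(f_b,K)\ge m_S$. Indeed, a $g\in K$ with $\|f_b-g\|<m_S$ would satisfy (2.2), and (2.3) would give $\|f_b-g\|\ge N_S(g)\ge m_S$.

We claim that, for $g,g'\in K$ and $0<2n\varepsilon\le1$,

$$N_S(g),N_S(g')<m_S+\varepsilon\quad\Longrightarrow\quad\|g-g'\|^p\le2n\varepsilon.\tag{2.4}$$

Let $W\supset S$ be an open set on which $|f_1-g|$ and $|f_1-g'|$ are less than $m_S+\varepsilon$. By admissibility there are $b$, equal to $1$ on $S$ and $0$ off $W$, and $f\in X$ with $\|f-f_b\|<\min\{\varepsilon/2,\delta\}$. Convexity of the norm of $E$ shows that $\|f_b-g\|$ and $\|f_b-g'\|$ are less than $m_S+\varepsilon$. Thus $f\in U$, and $e_f(g),e_f(g')<2\varepsilon$. Proposition 2.1(2) proves the claim.

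By (2.4), minimizing sequences for $N_S$ are Cauchy. So $N_S$ attains its infimum at some $\pi_S\in K$. Fix $\varepsilon$ with $0<2n\varepsilon\le1$ and $\varepsilon+(2n\varepsilon)^{1/p}<\delta/2$. Choose $S$ with $m_S>\sup_{S'}m_{S'}-\varepsilon$, and put $\pi=\pi_S$ and $m=m_S$.

For any $q\in Q$, let $S'=S\cup\{q\}$. Then $N_S(\pi_{S'})\le m_{S'}<m+\varepsilon$, so (2.4) yields

$$|f_1(q)-\pi(q)|\le m_{S'}+\|\pi_{S'}-\pi\|\le m+\varepsilon+(2n\varepsilon)^{1/p}.$$

Hence $\|f_1-\pi\|<m+\delta/2$. By (2.2), and (2.3) with $b=1$,

$$\|f_0-\pi\|<m.$$

In particular $\|f_0-\pi\|<2d(f_0)\le2\|f_0-k_0\|$, and therefore $\pi\in\Omega$.

Discard the points of $S$ at which $|f_1-\pi|<m$. At least one point remains, because $N_S(\pi)=m$. At the remaining points put $u_q=(f_1(q)-\pi(q))/m$. The first term of $N_S$ and the discarded terms stay below $m$ near $\pi$. So there is an $\eta>0$ such that

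$$\max_{q\in S}|mu_q-v(q)|\ge m\qquad(\pi+v\in K,\ \|v\|\le\eta).$$

Choose $0<\rho\le\min\{m,\eta/2\}$ with $\overline B(\pi,\rho)\subset\Omega$. Let $x$ be as in the statement, and let $\pi+v\in K$. If $\|v\|\le\eta$, then $|\rho u_q-v(q)|\ge m-(m-\rho)=\rho$ for some $q\in S$. If $\|v\|>\eta$, then $\|x-v\|>\eta-\rho\ge\rho$. Thus $\pi$ is the best approximation to $\pi+x$. ∎

By a *flow* we mean a jointly continuous one-parameter group of maps $\Phi_s:X\to X$ that have a common Lipschitz constant for $|s|\le1$. Give $X\times X$ the sum norm, and consider the closed set

$$\Gamma=\{(\pi,x)\in K\times X:\|x\|=d(\pi+x)\}.$$

The next lemma is a local form of the invariance principle of Brézis and Browder [2]. Ordering arguments of this kind were used for Chebyshev sets by Vlasov [11]. We include the proof.

**Lemma 2.3.** *Assume $(H_p)$. Let $\Phi$ be a flow, and let $(\pi,x)\in\Gamma$ satisfy $\pi+\Phi_sx\in\Omega$ for $0\le s\le1$. Suppose that every $(\pi',x')\in\Gamma$ in some neighbourhood of the arc $\{(\pi,\Phi_sx):0\le s\le1\}$ satisfies*

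$$\|P(\pi'+\Phi_tx')-\pi'\|=o(t)\qquad(t\to0^+).\tag{2.5}$$

*Then $P(\pi+\Phi_1x)=\pi$.*

*Proof.* Put $\Psi_s(\pi',x')=(\pi',\Phi_sx')$, with Lipschitz constant $L\ge1$ for $|s|\le1$. Write $w_0=(\pi,x)$. If $v_t=P(\pi'+\Phi_tx')-\pi'$, then $(\pi'+v_t,\Phi_tx'-v_t)\in\Gamma$. Hence there is a $\sigma>0$ such that $\operatorname{dist}(\Psi_tw,\Gamma)=o(t)$ for every $w\in\Gamma$ within distance $\sigma$ of the arc.

Fix $0<\varepsilon<\sigma/L$. Order the closed set $Z=\{(s,w):0\le s\le1,\ \Psi_sw\in\Gamma\}$ by

$$(s,w)\preceq(s',w')\iff\|w'-w\|\le\varepsilon(s'-s).$$

A chain is a Cauchy net, and its limit is an upper bound. Zorn's lemma gives a maximal element $(s,w)\succeq(0,w_0)$. The point $\Psi_sw\in\Gamma$ is within $L\varepsilon$ of the arc.

If $s<1$, there are $0<t\le1-s$ and $w'\in\Gamma$ with $\|w'-\Psi_{s+t}w\|\le\varepsilon t/L$. Then $(s+t,\Psi_{-s-t}w')$ contradicts maximality. So $s=1$ and $\operatorname{dist}(\Psi_1w_0,\Gamma)\le L\varepsilon$. Let $\varepsilon\to0$. ∎

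For the next two results let $E$ be smooth, and let $\phi_a$ be the supporting functional at $a\ne0$. We use the standard fact that $a\mapsto\phi_a$ is norm-to-weak\* continuous. For $1<p\le2$ we consider the condition

$$|a+h|^p\le|a|^p+p|a|^{p-1}\phi_a(h)+D|h|^p\qquad(a\ne0,\ h\in E).\tag{2.6}$$

It holds for some $D$ exactly when $E$ is uniformly smooth of power type $p$ [13]. In a Hilbert space it holds with $p=2$ and $D=1$.

**Lemma 2.4.** *Let $X=C(Q,E)$ with $E$ smooth, and assume $(H_p)$. If $p>1$, assume also (2.6). Let $A$ be a norm-continuous map from $Q$ to the bounded operators on $E$, and define*

$$(\Phi_sx)(q)=|x(q)|\,\frac{e^{sA(q)}x(q)}{|e^{sA(q)}x(q)|},$$

*with value $0$ where $x(q)=0$. Then $\Phi$ is a flow, and (2.5) holds at every $(\pi,x)\in\Gamma$ with $x\ne0$ and $\pi+x\in\Omega$.*

*Proof.* The group law is immediate. Put $M=\max_q\|A(q)\|$. The inequality $\big|a/|a|-a'/|a'|\big|\le2|a-a'|/|a|$ shows that $\Phi_s$ has Lipschitz constant at most $1+2e^{2M}$ for $|s|\le1$. It also gives $\|\Phi_tx-x\|\le2(e^{M|t|}-1)\|x\|$. Thus $\Phi$ is a flow.

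Write $f=\pi+x$, $d=\|x\|$, $x_t=\Phi_tx$ and $v_t=P(\pi+x_t)-\pi$. Then $v_t\to0$ and $\|x_t-v_t\|\le\|x_t\|=d$. We must show that $\|v_t\|=o(t)$.

First let $p>1$. Suppose $|a|=|a'|\ne0$, and put $J=p|a|^{p-1}\phi_a$. By (2.6) and convexity,

$$\begin{aligned}|a-w|^p&\le|a|^p-J(w)+D|w|^p,\\ |a'-w|^p&\ge|a|^p+J(a'-a)-J(w),\\ 0&\le J(a'-a)+D|a'-a|^p.\end{aligned}$$

Consequently $|a-w|^p\le|a'-w|^p+D|w|^p+D|a'-a|^p$, which is also true if $a=a'=0$. Applying this pointwise, we get

$$\|x-v_t\|^p\le d^p+D\|v_t\|^p+D\|x_t-x\|^p.$$

Since $\gamma_p(f)=\infty$, for each $c$ the left side is at least $d^p+c\|v_t\|^p$ when $t$ is small. As $\|x_t-x\|=O(t)$, this gives $\|v_t\|=o(t)$.

Now let $p=1$, and let $t_k\to0^+$. Choose $q_k$ where $|x-v_{t_k}|$ is largest. Let $a_k,a_k',w_k$ be the values of $x,x_{t_k},v_{t_k}$ at $q_k$. Then $|a_k|\to d$, and $a_k'=\lambda_ke^{t_kA(q_k)}a_k$ with $\lambda_k=1+O(t_k)$.

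The functions $x$ and $Ax$ have compact ranges. Passing to a subsequence, we may therefore assume that $a_k\to a\ne0$ and that $(a_k-a_k')/t_k$ converges in norm. The functionals $\psi_k=\phi_{a_k-w_k}$ and $\chi_k=\phi_{a_k'}$ both tend weak\* to $\phi_a$. Since $|a_k'-w_k|\le d$ and $\chi_k(a_k-a_k')\le0$,

$$e_f(\pi+v_{t_k})=|a_k-w_k|-d\le\psi_k(a_k-a_k')\le(\psi_k-\chi_k)(a_k-a_k')=o(t_k).$$

The sequence $t_k$ was arbitrary, so $e_f(\pi+v_t)=o(t)$. Because $\gamma_1(f)>0$, we again have $\|v_t\|=o(t)$. ∎

**Theorem 2.5.** *Let $E$ be a smooth Banach space of real dimension at least two. Let $K$ be a closed subset of $C(Q,E)$, and let $k_0$ be a boundary point of $K$ that is not isolated in $K$.*

(1) *Every neighbourhood of $k_0$ contains a function with no SUBA from $K$.*

(2) *If $E$ satisfies (2.6) with constants $p\in(1,2]$ and $D$, then*

$$\liminf_{f\to k_0,\ f\notin K}\gamma_p(f)\le D.$$

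*Proof.* We first show that $(H_p)$ fails on every ball about $k_0$, with $p=1$ in case (1). Suppose it holds, and take $\pi,S,u_q,\rho$ from Lemma 2.2. By Proposition 2.1 there is a $g=\pi+v\in K$ with $0<\|v\|\le\rho$. For $q\in S$ choose a unit vector $z_q$ with $v(q)=|v(q)|z_q$. Then $|\rho z_q-v(q)|\le\rho$.

Take any $y\in C(Q,E)$ with $y(q)=\rho z_q$ on $S$, and define functions on $Q$ by

$$\nu=\max\{\rho,|y|,|y-v|\},\qquad\lambda=\frac{\rho}{2\nu-\rho},\qquad x^*=\lambda y+(1-\lambda)\frac v2.$$

Both $|x^*|$ and $|x^*-v|$ are at most $\lambda\nu+(1-\lambda)\rho/2=\rho$. Also $\lambda=1$ on $S$. Thus

$$\|x^*\|=\rho,\qquad\|x^*-v\|\le\rho,\qquad x^*(q)=\rho z_q\quad(q\in S).\tag{2.7}$$

For each $q\in S$ there is a bounded operator $A_q$ with $e^{A_q}u_q=z_q$. To obtain it, identify a two-dimensional subspace containing $u_q$ and $z_q$ linearly with $\mathbb C$. Then compose a bounded projection onto this subspace with multiplication by a logarithm of $z_q/u_q$.

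Choose a continuous $A$ with $A(q)=A_q$ on $S$, and let $\Phi$ be the flow of Lemma 2.4. The function $x=\Phi_{-1}x^*$ has norm $\rho$ and equals $\rho u_q$ on $S$. So $P(\pi+x)=\pi$ by Lemma 2.2. Lemmas 2.3 and 2.4 now give $P(\pi+x^*)=\pi$. But by (2.7), $g\ne\pi$ is another best approximation to $\pi+x^*\in\Omega$. This contradiction refutes $(H_p)$ and proves (1).

To prove (2), suppose that $\gamma_p\ge c>D$ throughout $B(k_0,2R)\setminus K$. We shall deduce $(H_p)$ on $B(k_0,R)$.

Let $f\in B(k_0,R)\setminus K$ have best approximation $\pi$. Put $x=f-\pi$ and $d=\|x\|<R$. For $0<\sigma<d$, set

$$\tau=d-\sigma,\qquad x_\sigma=\big(1-\tau/|x|\big)_+\,x,\qquad f_\sigma=\pi+x_\sigma,$$

with $x_\sigma=0$ where $x=0$. Then $\|x_\sigma\|=\sigma$ and $\|f-f_\sigma\|=\tau$. Hence $d(f_\sigma)=\sigma$, the element $\pi$ is a best approximation to $f_\sigma$, and $\gamma_p(f_\sigma)\ge c$.

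Let $g=\pi+v\in K$ with $\|v\|<\sigma$. Choose $q$ where $|x_\sigma-v|$ is largest, and put $a=x_\sigma(q)$ and $w=v(q)$. Then $|a|\ge\sigma-\|v\|>0$, and $x(q)=(|a|+\tau)a/|a|$. Therefore

$$\|x-v\|\ge\phi_a(x(q)-w)=|a|+\tau-\phi_a(w).$$

On the other hand, (2.6) and the concavity of $t^{1/p}$ give

$$|a-w|\le|a|-\phi_a(w)+\frac{D|w|^p}{p|a|^{p-1}}.$$

Combining these inequalities, we obtain

$$e_{f_\sigma}(g)\le e_f(g)+\frac{D\|v\|^p}{p(\sigma-\|v\|)^{p-1}}.$$

For both $f$ and $f_\sigma$, the excess of $g$ tends to zero exactly when $g\to\pi$. So (2.1) yields

$$\gamma_p(f)\ge(c-D)(d/\sigma)^{p-1}.$$

Letting $\sigma\to0$ gives $\gamma_p(f)=\infty$. Thus $(H_p)$ holds, which we have shown to be impossible. ∎

**Corollary 2.6.** *If $E$ is a smooth Banach space of real dimension at least two, then the only strongly Chebyshev sets in $C(Q,E)$ are the singletons and $C(Q,E)$ itself. If $E$ satisfies (2.6), the same conclusion holds for nonempty closed sets from which each $f\notin K$ has a strongly unique best approximation of some order $\alpha(f)<p$.*

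*Proof.* Such a set has a continuous metric projection, so it is connected. Unless it is a singleton or the whole space, it has a non-isolated boundary point. Apply Theorem 2.5. ∎

*Remarks.* (i) Take $Q$ to be one point. For complete spaces of real dimension at least two, the strongly Kolmogorov hypothesis in [8, Theorem 2.6] is then superfluous, and the convex set in its conclusion must be a point or the whole space.

(ii) The exceptional functions need not fill an open set. For complex polynomial approximation on an interval, the functions that have a SUBA are dense [1].

The following examples show that Theorem 2.5 cannot be improved in several directions.

**Example.** Suppose $E=F\oplus\mathbb Re$, where $F$ is closed and $|e|=1$, and suppose that for some $c>0$

$$|y+(t+t')e|^p\ge|y+te|^p+c|t'|^p\qquad(y\in F,\ tt'\ge0).\tag{2.8}$$

Let $K$ be the line of constant functions $te$. Then (1.1) holds for every $f\in C(Q,E)$, its best approximation $\pi$, and every $g\in K$.

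To see this, write $f-\pi=y(\cdot)+t(\cdot)e$ and $g=\pi-t'e$. If $t(q)t'<0$ at every point where $|f-\pi|$ is largest, then compactness and (2.8) show that $\pi-\varepsilon t'e$ is a better approximation for small $\varepsilon>0$. So $t(q)t'\ge0$ at one such point, and (2.8) at that point gives (1.1).

Three cases are of interest.

(a) A Hilbert space satisfies (2.8) with $p=2$ and $c=1$. So both the exponent and the constant in Theorem 2.5(2) are sharp for Hilbert spaces, for every $Q$. The case $E=\mathbb C$ completes the proof of Theorem 1.2.

(b) For $1<p<2$, the real space $\ell_p$ satisfies (2.6), and it satisfies (2.8) with $c=1$. So the exponent is sharp for every $p$ and $Q$.

(c) Condition (2.8) holds with $p=1$ for $E=\mathbb R$, and also for every nonsmooth plane. In the latter case, take distinct supporting functionals $\phi_1,\phi_2$ at a unit vector $a$. Let $F=\mathbb Ra$, and take $e\in\ker(\phi_1+\phi_2)$. Then $|sa+te|\ge|s|+|\phi_1(e)||t|$ with $\phi_1(e)\ne0$, and convexity gives (2.8). So neither the dimension hypothesis nor smoothness can be dropped.

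**Example.** Let $Q$ be a point and $K$ the closed unit disc in $\mathbb C$. For $g\in K$ we have $2\operatorname{Re}(1-g)\ge|1-g|^2$, and hence

$$|1+d-g|^2\ge d^2+(1+d)|1-g|^2\qquad(d>0).$$

By rotation, $\gamma_2(f)\ge1+d(f)>1$ for all $f\notin K$. Thus the lower limit in Theorem 1.2 cannot be replaced by the existence of an $f$ with $\gamma_2(f)\le1$.

## 3. An Application to Analytic and Matrix-Valued Functions

In complex approximation the function to be approximated is often analytic, and one might hope that such functions behave better. Matrix-valued functions also lie outside Theorem 2.5, because the operator norm is in general not smooth. In both settings the order is still at least $2$.

We regard the disc algebra as a subspace of $C(\mathbb T)$, where $\mathbb T$ is the unit circle. We use the following case of the Rudin–Carleson–Bishop theorem [4, Chapter II, Section 12]. If $S\subset\mathbb T$ is finite and $\mu$ is a positive continuous function on $\mathbb T$, then any data on $S$ bounded in modulus by $\mu$ extend to a function $y$ in the disc algebra with $|y|\le\mu$ on $\mathbb T$.

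**Theorem 3.1.** *Let $X$ be either the disc algebra or $C(Q,\mathcal M)$, where $\mathcal M$ is the space of complex matrices of a fixed size with the operator norm. Let $K\subset X$ be closed, and let $k_0$ be a boundary point of $K$ in $X$ that is not isolated in $K$. Then every neighbourhood of $k_0$ contains an $f\in X\setminus K$ with $\gamma_2(f)<\infty$. Such an $f$ has no strongly unique best approximation of order less than $2$.*

*Proof.* Assume $(H_2)$. We first note a sufficient condition for (2.5). Let $(\pi',x')\in\Gamma$, with $x'\ne0$ and $\pi'+x'\in\Omega$. Suppose that, for some $M$ and all sufficiently small $t>0$ and $w\in X$,

$$\|\Phi_tx'\|=\|x'\|,\qquad\|x'-w\|\le\|\Phi_tx'-w\|+Mt\|w\|.\tag{3.1}$$

Then $v_t=P(\pi'+\Phi_tx')-\pi'$ satisfies $\|x'-v_t\|-\|x'\|\le Mt\|v_t\|$. Since $\gamma_2(\pi'+x')=\infty$, it follows that $\|v_t\|=o(t)$.

*Matrix-valued functions.* Take $\pi,S,u_q,\rho$ from Lemma 2.2, and take $\pi+v\in K$ with $0<\|v\|\le\rho$. By the singular value decomposition, there are unitaries $U_q,V_q$ such that $z_q=U_qu_qV_q$ and $v(q)$ have common singular vectors. Corresponding singular values of $\rho z_q$ and $v(q)$ lie in $[0,\rho]$, so $|\rho z_q-v(q)|\le\rho$. The construction in Theorem 2.5 therefore gives an $x^*$ satisfying (2.7).

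Choose continuous Hermitian-valued functions $G,H$ with $e^{iG(q)}=U_q$ and $e^{iH(q)}=V_q$ on $S$. The flow $\Phi_sx=e^{isG}xe^{isH}$ consists of linear isometries, and $\|\Phi_t-I\|=O(t)$. Hence (3.1) holds. Lemma 2.2 applies to $x=\Phi_{-1}x^*$, and Lemma 2.3 gives $P(\pi+x^*)=\pi$. By (2.7), this contradicts uniqueness.

*The disc algebra.* We verify admissibility with peak functions of nearly real range, as in [3]. Let $S\subset W$ be given, and choose disjoint open arcs $W_q\subset W$ about the points $q\in S$. For $0<\varepsilon<1$, let $\psi$ map the disc conformally onto the rhombus with vertices $0$, $1$ and $\frac12\pm i\varepsilon$. Extend $\psi$ continuously to the boundary, and normalize it so that $\psi(1)=1$ and $|\psi(0)|<\varepsilon$. For large $N$, the function

$$\beta_q(\zeta)=\psi\big(((1+\bar q\zeta)/2)^N\big)$$

has modulus less than $\varepsilon$ on $\mathbb T\setminus W_q$. Then $b_q=(\operatorname{Re}\beta_q-\varepsilon)_+/(1-\varepsilon)$ takes values in $[0,1]$, equals $1$ at $q$, vanishes off $W_q$, and is within $2\varepsilon$ of $\beta_q$. Taking $b=\sum b_q$ with $\varepsilon$ small proves admissibility.

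Now take $\pi,S,u_q,\rho$ from Lemma 2.2. Let $I\ne\mathbb T$ be a closed arc containing $S$ in its interior. Let $\chi\in X$ be a conformal map onto the upper half-disc that takes $I$ onto the diameter. Real Lagrange polynomials in $\chi$ give functions $h_q\in X$ that are real on $I$, equal to $1$ at $q$, and zero on $S\setminus\{q\}$. Put $\kappa=\exp\big(4\sum_q\|h_q\|\big)$.

Choose $\pi+v\in K$ with $0<\|v\|\le\rho/(2\kappa)$. Write $v(q)=|v(q)|z_q$, where $z_q=e^{i\theta_q}u_q$ and $|\theta_q|\le4$. Define

$$h=\sum_{q\in S}\theta_qh_q,\qquad\Phi_sx=e^{ish}x.$$

For $|s|\le1$, the factor $e^{ish}$ has modulus $1$ on $I$ and at most $\kappa$ elsewhere.

Choose a positive continuous $\mu\le\rho-|v|/2$, with equality on $S$ and with $\mu\le\rho/(4\kappa)$ off $I$. By the interpolation theorem, there is a $y\in X$ with $|y|\le\mu$ and $y(q)=\mu(q)z_q$ on $S$. Then $x^*=y+v/2$ satisfies (2.7), and $|x^*|\le\rho/(2\kappa)$ off $I$.

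Put $x=\Phi_{-1}x^*$. For $0\le s\le1$, the function $\Phi_sx$ has norm $\rho$ and has modulus at most $\rho/2$ off $I$. Also $x(q)=\rho u_q$ on $S$, so $P(\pi+x)=\pi$.

Suppose $x'$ is within $\rho/8$ of some $\Phi_sx$. For small $t$ and $w$, the norms of $x'$, $\Phi_tx'$ and $x'-w$ are attained on $I$. Hence $\|\Phi_tx'\|=\|x'\|$, and

$$\|x'-w\|\le\|\Phi_t(x'-w)\|\le\|\Phi_tx'-w\|+\|e^{ith}-1\|\,\|w\|.$$

This is (3.1). Lemma 2.3 gives $P(\pi+x^*)=\pi$, and (2.7) again contradicts uniqueness. ∎

*Remarks.* (i) The exponent $2$ is attained in both cases. In the disc algebra, use the real constants and case (a) above. For matrices, use the real multiples of a constant matrix $J$ with orthonormal rows or columns. The function $t\mapsto\|f-tJ\|^2-t^2$ is a supremum of affine functions, so (1.1) holds with $p=2$ and $c=1$. For $J$ the identity, this is the Pythagorean relation of Stampfli [10]. We have not determined the best constant for these spaces.

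(ii) Theorem 3.1 fails for real $2\times2$ matrices. The real-linear map $\zeta\mapsto z\zeta+w\bar\zeta$ has norm $|z|+|w|$, so the subspace $w=0$ is strongly Chebyshev.
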